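# The Revised Volume Algorithm: a short primal proof of its convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bahiense, Maculan and Sagastizábal on the Revised Volume Algorithm (RVA), for feasible linear programs and runs with infinitely many serious steps. The proof rests on one inequality: the averaged primal point solves the Lagrangian subproblem at the averaged multiplier, up to the error recorded by the algorithm. One item of the theorem needs a correction. For stepsizes with divergent sum over the serious steps, it asserts that the directions tend to zero along those steps, although its original proof yields only a subsequence. We prove the subsequence statement and show by an example that the stronger one is false. All the other items are proved as stated, or under fewer assumptions.

**Key words.** volume algorithm – Lagrangian relaxation – serious steps – primal recovery

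## 1. Introduction

We are concerned with a feasible linear program

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\qquad x\in\Psi:=\{x\in\mathbb R^n: Dx=e,\ x\ge0\},\tag{1}$$

whose $m$ constraints $Ax=b$ are handled by Lagrangian relaxation. The Volume Algorithm of [2] seeks a dual solution by moving along averages of supergradients, and a primal solution by averaging subproblem solutions with the same weights. Its revised form RVA, proposed in [1], accepts a move only if it passes a sufficient ascent test. Accepted moves are called *serious steps*.

The main convergence result for RVA is [1, Theorem 2], which deals with infinitely many serious steps. Its proof, the only one we know, relies on the calculus of approximate supergradients:

– an induction shows that each direction is an $\varepsilon$-supergradient at an averaged multiplier, and a further argument shows that $\varepsilon\ge0$;

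– this relation is inserted in an expansion of the distance to a dual solution;

– optimality, in [1, Corollary 1], is then derived from explicit averaging weights, compactness, and the closedness of the $\varepsilon$-superdifferential.

Later analyses of volume-type directions, such as [5] and [9], concern other rules for the steps. Analyses of proximal bundle methods such as [8] require a model that bounds the objective function, a property that the model of RVA may lack.

In this paper we work with the primal averages, which the convergence proof in [1] leaves aside. When the Lagrangian is evaluated at the averaged primal-dual pair, a cross term appears. It is exactly the term that RVA adds to its error $\varepsilon$, so the two cancel. The resulting scalar inequality replaces the calculus above, and the theorem follows in a few lines.

Several ingredients are known. The recursion for $\varepsilon$ is an instance of the transportation formula, see [3]. The argument closest to our Lemma 1 is the derivation of that formula from the convexity of the Fenchel–Young function, as in [10, Section 3]; here the primal cost takes the place of the conjugate function. Reading approximate subproblem solutions as approximate supergradients, and recovering primal solutions by aggregation, are standard, see [6], [7]. Summing increments of squared distances is classical [4], and is also done in [1]. Our contribution is the shorter route for RVA, together with an example that settles how strong the theorem can be.

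The example is needed because **item (iii) of [1, Theorem 2] is false as printed**. It claims a limit, whereas its proof establishes a lower limit. We prove the lower limit, and also the limit when the serious stepsizes are bounded away from zero. All references to [1] are to its manuscript version.

Section 2 fixes the notation and recalls RVA. Section 3 contains the whole proof. The example, on which the proof does not depend, is in Section 4.

## 2. On duality and the revised volume method

### 2.1. The dual problem

For $\pi\in\mathbb R^m$, put

$$L(x,\pi):=\langle c,x\rangle+\langle Ax-b,\pi\rangle,\qquad \theta(\pi):=\inf_{x\in\Psi}L(x,\pi),\qquad\theta^\star:=\sup_\pi\theta(\pi).$$

The function $\theta$ is concave and upper semicontinuous, as an infimum of affine functions. Its set of maximizers is denoted by $\mathcal P^\star$. Every feasible point $x$ of (1) satisfies $\theta^\star\le\langle c,x\rangle$, so $\theta^\star<+\infty$.

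For RVA to be defined, the infimum must be attained at each multiplier that it samples. We assume this throughout.

### 2.2. The algorithm RVA

STEP 0. Choose $m_1\in(0,1)$, $s_1>0$, $\pi_0\in\mathbb R^m$, and a minimizer $x_0$ of $L(\cdot,\pi_0)$ on $\Psi$. Put $z_1=x_0$, $w_1=Ax_0-b$, $p_1=\hat\pi_1=\pi_0$, $\varepsilon_1=0$, $k=t=1$ and $T_s=\emptyset$.

STEP 1. From the center $\hat\pi_k$, form

$$\pi_t=\hat\pi_k+s_tw_t,\qquad \delta_t=s_t\|w_t\|^2+|\langle w_t,\hat\pi_k-p_t\rangle|+\varepsilon_t.\tag{2}$$

STEP 2. Find a minimizer $x_t$ of $L(\cdot,\pi_t)$ on $\Psi$, and put $v_t=Ax_t-b$.

STEP 3. If

$$\theta(\pi_t)-\theta(\hat\pi_k)\ge m_1\delta_t,\tag{3}$$

the step is *serious*: put $\hat\pi_{k+1}=\pi_t$, add $t$ to $T_s$, and increase $k$ by one. Otherwise the step is *null*.

STEP 4. Choose $s_{t+1}>0$ and $\alpha_t\in[0,1]$. With $\beta_t:=1-\alpha_t$, put

$$\begin{aligned}(z_{t+1},w_{t+1},p_{t+1})&=\alpha_t(x_t,v_t,\pi_t)+\beta_t(z_t,w_t,p_t),\\ \varepsilon_{t+1}&=\beta_t\varepsilon_t+\alpha_t\beta_t\langle v_t-w_t,p_t-\pi_t\rangle.\end{aligned}\tag{4}$$

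Increase $t$ by one and return to Step 1. □

In [1], the weight $\alpha_t$ minimizes over $[0,1]$ the function

$$\frac{s_{t+1}}2\|\alpha v_t+(1-\alpha)w_t\|^2+\alpha E_t+(1-\alpha)\hat E_t,\tag{5}$$

where $E_t=\langle v_t,\hat\pi_k-\pi_t\rangle$ and $\hat E_t=\langle w_t,\hat\pi_k-p_t\rangle+\varepsilon_t$ use the center left by Step 3. The results of Section 3 hold for arbitrary weights. The example of Section 4 obeys rule (5).

## 3. Convergence properties

### 3.1. A primal inequality

Since $\Psi$ is convex and $A$ is linear, (4) preserves the relations $z_t\in\Psi$ and $w_t=Az_t-b$. Thus $L(z_t,\cdot)$ is an affine function with slope $w_t$ that lies above $\theta$. We show that at $p_t$ the excess is at most $\varepsilon_t$.

**Lemma 1.** *For every $t\ge1$,*

$$L(z_t,p_t)-\varepsilon_t\le\theta(p_t).$$

*Proof.* Equality holds for $t=1$. Because $\alpha_t+\beta_t=1$, expanding the inner product gives

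$$\langle w_{t+1},p_{t+1}\rangle=\alpha_t\langle v_t,\pi_t\rangle+\beta_t\langle w_t,p_t\rangle+\alpha_t\beta_t\langle v_t-w_t,p_t-\pi_t\rangle.$$

Add $\langle c,z_{t+1}\rangle-\varepsilon_{t+1}$ to both sides. The last term cancels by (4). By induction and concavity,

$$\begin{aligned}L(z_{t+1},p_{t+1})-\varepsilon_{t+1}&=\alpha_tL(x_t,\pi_t)+\beta_t\big(L(z_t,p_t)-\varepsilon_t\big)\\&\le\alpha_t\theta(\pi_t)+\beta_t\theta(p_t)\le\theta(p_{t+1}).\qquad\square\end{aligned}$$

In particular $\varepsilon_t\ge0$, since $\theta(p_t)\le L(z_t,p_t)$. Moreover, (2) gives $\langle w_t,\pi_t-p_t\rangle\le\delta_t-\varepsilon_t$. Adding this to the lemma yields $L(z_t,\pi_t)\le\theta(p_t)+\delta_t$. Hence

$$\theta(\pi)\le L(z_t,\pi)\le\theta(p_t)+\delta_t+\langle w_t,\pi-\pi_t\rangle\qquad\text{for all }\pi\in\mathbb R^m.\tag{6}$$

### 3.2. Infinitely many serious steps

The items below are numbered as in [1, Theorem 2].

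**Theorem 1.** *Let (1) be feasible, let $T_s$ be infinite, and put $\Delta:=(\theta^\star-\theta(\pi_0))/m_1<+\infty$.*

*(i) We have $\sum_{t\in T_s}\delta_t\le\Delta$ and $\lim_{t\in T_s}\delta_t=0$.*

*(ii) We have $\lim_{t\in T_s}\varepsilon_t=0$.*

*(iii) If $\sum_{t\in T_s}s_t=+\infty$, then $\liminf_{t\in T_s}\|w_t\|=0$. If $\inf_{t\in T_s}s_t>0$, then $\lim_{t\in T_s}w_t=0$.*

*(iv) If there is $p^\star\in\mathcal P^\star$, and $s_t\le S$ for all $t$, then the centers are bounded:*

$$\|\hat\pi_k-p^\star\|^2\le\|\pi_0-p^\star\|^2+2S\Delta\qquad\text{for all }k.$$

*(v) If the assumptions of (iv) hold and $\{w_t\}$ is bounded, then $\{\pi_t\}$ is bounded.*

*Proof.* [(i)–(iii)] Summed over the serious steps, (3) telescopes to $\sum_{t\in T_s}\delta_t\le\Delta$. The three terms of $\delta_t$ are nonnegative, so $\sum_{t\in T_s}\varepsilon_t$ and $\sum_{t\in T_s}s_t\|w_t\|^2$ are finite as well. The three items follow.

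[(iv)] Since $\theta(p_t)\le\theta(p^\star)$, inequality (6) at $\pi=p^\star$ gives $\langle w_t,\pi_t-p^\star\rangle\le\delta_t$. For a serious step from $\hat\pi_k$ to $\hat\pi_{k+1}=\pi_t$, therefore,

$$\|\hat\pi_{k+1}-p^\star\|^2-\|\hat\pi_k-p^\star\|^2=2s_t\langle w_t,\pi_t-p^\star\rangle-s_t^2\|w_t\|^2\le2S\delta_t.$$

Sum these inequalities and use (i).

[(v)] Each $\pi_t$ is within $S\|w_t\|$ of a center. □

The alternative $\theta(\hat\pi_k)\to+\infty$, listed in item (i) of [1], is excluded by the feasibility of (1), which is also assumed there. Items (iv) and (v) do not need the divergent sum of stepsizes required in [1].

Optimality can be read off the same inequality (6).

**Corollary 1.** *In the setting of Theorem 1, suppose that $\mathcal P^\star\neq\emptyset$, that $\{s_t\}$ is bounded, and that $\sum_{t\in T_s}s_t=+\infty$. Then $w_t=Az_t-b\to0$ along some infinite set $T\subseteq T_s$. Along every such set,*

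$$\theta(p_t)\to\theta^\star\qquad\text{and}\qquad\langle c,z_t\rangle\to\theta^\star.$$

*If $\inf_{t\in T_s}s_t>0$, one can take $T=T_s$.*

*Proof.* Theorem 1(iii) provides $T$ and the last assertion. For $t\in T$ the point $\pi_t$ is a center, so it stays bounded by (iv), while $\delta_t\to0$ by (i). Along $T$, inequality (6) at $p^\star\in\mathcal P^\star$ thus becomes

$$\theta^\star\le\langle c,z_t\rangle+\langle w_t,p^\star\rangle\le\theta(p_t)+o(1)\le\theta^\star+o(1).\qquad\square$$

By upper semicontinuity, the cluster points of $\{p_t\}_{t\in T}$ maximize $\theta$. By weak duality, those of $\{z_t\}_{t\in T}$ solve (1). Both sequences have cluster points when $\Psi$ is bounded, as assumed in [1, Corollary 1]. Indeed, $z_t$ and $w_t$ are then bounded, hence so are $\pi_t$, by (v), and its averages $p_t$.

### 3.3. Relation with the original proof

The telescoping sum and the argument for (v) are those of [1]. The savings are in the rest of the proof.

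– The induction in [1, Theorem 1] carries a supergradient inequality for all $\pi$, and obtains the sign of $\varepsilon_t$ from two more such inequalities. Lemma 1 carries one scalar inequality, which contains the sign. The conclusion of that theorem follows at once:
$$\theta(\pi)\le L(z_t,\pi)\le\theta(p_t)+\langle w_t,\pi-p_t\rangle+\varepsilon_t.$$

– Inequality (6) is written at the new point $\pi_t$, with error $\delta_t$. This reduces the distance estimate to one line.

– The optimal value is reached without the weights of [1, Lemma 2], the bounds of [1, Lemma 3], or the closedness of the $\varepsilon$-superdifferential. Corollary 1 therefore needs no bound on $\Psi$, and it covers the primal cost too.

## 4. On the limits of the convergence theorem

We now show that the passage to a subsequence cannot be avoided, either in Theorem 1(iii) or in Corollary 1. In particular, the word "maximizing" in [1, Corollary 1] must be understood along a subsequence.

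**Proposition 1.** *There is a feasible problem (1), with $\Psi$ bounded and $\mathcal P^\star\ne\emptyset$, and a run of RVA obeying (5), with $s_t\le1$ and $\sum_{t\in T_s}s_t=+\infty$, such that*

$$\|w_t\|=1\quad\text{and}\quad\theta(p_t)\le\theta^\star-\tfrac18\qquad\text{for infinitely many }t\in T_s.$$

*Proof.* Let $\Psi$ be the unit simplex of $\mathbb R^3$, and take $c=(\frac34,0,0)$, $A=(4\ \ 1\ \ 0)$ and $b=0$. The point $(0,0,1)$ is feasible, and

$$\theta(\pi)=\min\{4\pi+\tfrac34,\ \pi,\ 0\},\qquad\theta^\star=0,\qquad\mathcal P^\star=[0,+\infty).$$

For $\pi\ge-\frac14$ we have $\theta(\pi)=\min\{\pi,0\}$. We call the left-hand side of (3) the *gain*.

Take $m_1=\frac3{10}$, $\pi_0=-\frac14$, $x_0=(1,0,0)$ and $s_1=\frac1{64}$. Then $w_1=4$, $\pi_1=\pi_0+\frac1{16}$ and $v_1=1$. The gain is $\frac1{16}$ and $\delta_1=\frac14$, so the step is null. The function (5) is $\frac{s_2}2(4-3\alpha)^2-\frac\alpha{16}$, whence $\alpha_1=1$.

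With $s_2=\frac1{32}$, iteration 2 starts in the state

$$\hat\pi_k=y,\qquad w_t=1,\qquad p_t=y+2h,\qquad\varepsilon_t=0,\qquad s_t=h,\tag{7}$$

where $(y,h)=(-\frac14,\frac1{32})$. This pair satisfies

$$0<h\le\tfrac1{32},\qquad y\ge-\tfrac14,\qquad y+4h\le-\tfrac18.\tag{8}$$

From any state (7) satisfying (8), use the stepsizes $h,1,1,\frac14$, followed by $h/8$. With $u:=(1-h)^2$, the next four iterations are as follows.

| | (a) | (b) | (c) | (d) |
|---|---|---|---|---|
| center at Step 1 | $y$ | $y+h$ | $y+h$ | $y+2h$ |
| $w_t$ | $1$ | $1$ | $h$ | $h$ |
| $p_t$ | $y+2h$ | $y+2h$ | $y+2h+u$ | $y+2h+u$ |
| $\varepsilon_t$ | $0$ | $0$ | $hu$ | $hu$ |
| $s_t$ | $h$ | $1$ | $1$ | $1/4$ |
| $\pi_t$ | $y+h$ | $y+h+1$ | $y+2h$ | $y+2h+h/4$ |
| $v_t$ | $1$ | $0$ | $1$ | $1$ |
| gain | $h$ | $-y-h$ | $h$ | $h/4$ |
| $\delta_t$ | $3h$ | $1+h$ | $2h(h+u)$ | $h^2/4+2hu$ |
| step | serious | null | serious | null |
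| $(E_t,\hat E_t)$ | $(0,-h)$ | $(0,-h)$ | $(0,0)$ | $(-h/4,0)$ |
| $\alpha_t$ | $0$ | $1-h$ | $0$ | $1$ |

By (8), we have $-y-h<\frac14$ and $\frac12<u\le1-h$. So the gain is at least $\delta_t/3$ in (a) and (c), and at most $\delta_t/4$ in (b) and (d). This confirms the type of each step.

The four functions (5) are

$$\tfrac12-(1-\alpha)h,\qquad\tfrac12(1-\alpha)^2-(1-\alpha)h,$$

$$\tfrac18\big(h+\alpha(1-h)\big)^2,\qquad\tfrac h{16}\big(h+\alpha(1-h)\big)^2-\tfrac{\alpha h}4.$$

Their unique minimizers on $[0,1]$ are $0$, $1-h$, $0$ and $1$; the last function has derivative at most $\frac h8-\frac h4<0$. This confirms the weights.

After (d), the algorithm is again in state (7), with $(y,h)$ replaced by $(y+2h,h/8)$. The new pair satisfies (8), so the cycle repeats forever. Each iteration (c) is serious with $s_t=1$, so the serious stepsizes have infinite sum. Each iteration (a) is serious with $w_t=1$ and $\theta(p_t)=y+2h\le-\frac18$. □

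The same problem shows why we make no claim for runs with finitely many serious steps. Keep the first iteration, but take $s_t=\frac1{64}$ throughout. For every $t\ge2$ we then have $w_t=v_t=1$, $p_t=\pi_0+\frac1{16}$ and $\pi_t=\pi_0+\frac1{64}$. Indeed, the gain is $\frac1{64}=\delta_t/5$, so the step is null, and $\hat E_t=-\frac1{16}<E_t=-\frac1{64}$ forces $\alpha_t=0$. All the sequences are eventually constant and $m_1<\frac12$, yet the center $\pi_0$ is not optimal. Hence the optimality assertion of [1, Lemma 4(ii)] does not hold without further assumptions.
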